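\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{When and How Fast the Adaptive Sample Size\\ Trust-Region Method Reaches the Full Batch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mohr and Stein proved that their adaptive sample size trust-region method for finite sums eventually uses the whole data set. Their proof needs Lipschitz gradients and a gradient threshold $\eps>0$, and it yields $O(\eps^{-2})$ iterations. We strengthen this theorem without changing the method. First, continuous differentiability suffices. Second, suppose that a sampled gradient is bounded away from zero with probability at least $p$, and let $\gamma$ be the expansion factor of the radius. Then the worst-case expected time to reach the full batch has the exact order $\eps^{-1}$, $(\eps\log(1/\eps))^{-1}$ or $\eps^{-\log(1/p)/\log\gamma}$, according to whether $p\gamma$ is below, equal to or above one. Third, for generic coercive problems the time is $O(\log(1/\eps))$ if the sample size is never decreased, and it is almost surely finite even for $\eps=0$, in which case the gradients tend to zero. Convex examples show that the statement for $\eps=0$ fails without further hypotheses. A safeguard on the radius removes this failure.
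\end{abstract}

\section{Introduction}

Fitting a model to data usually means minimizing an average of many loss functions, one for each data point. Classical methods of nonlinear optimization process all of them in every iteration. This makes them reliable, but wasteful far from a solution, where a small sample already gives a useful direction. Methods with a growing sample try to be cheap at the start and accurate at the end.

The adaptive sample size trust-region method (ASTR) of \citet{MS} is of this kind. It takes trust-region steps on sampled functions and enlarges the sample whenever the true objective decreases too little in comparison with them. The main theorem of \citet{MS} says that the sample is the whole data set from some iteration $\nu_0$ on.

That theorem rests on a threshold $\eps>0$ below which sampled gradients are ignored. Its proof gives $\nu_0=O(\eps^{-2})$, while in practice $\eps$ is near machine precision. Moreover, the full-batch iterates stop moving once the gradient norm is below $\eps$. To conclude that the gradients tend to zero one needs $\eps=0$, and there the proof gives nothing.

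In this paper, we determine how $\nu_0$ depends on the threshold. For the unchanged method we prove the following.
\begin{itemize}
\item The theorem of Mohr and Stein holds for continuously differentiable functions, with no Lipschitz condition (Theorem~\ref{th:C1}).
\item With random samples, and if the component gradients are never all small at once, the exponent $2$ drops to $\min\{1,\log(1/p)/\log\gamma\}$ (Theorem~\ref{th:rate}). If the sampled functions also have nondegenerate critical points and the sample size is never decreased, the bound is logarithmic (Theorem~\ref{th:log}). These conditions on the problem are generic, and each of the orders is attained.
\item For $\eps=0$ the full batch is still reached almost surely in the nondegenerate case. If $p\gamma>1$, isolated critical points of any degeneracy are allowed, and if $p\gamma<1$ they are not (Theorem~\ref{th:zero} and Section~\ref{sec:exzero}).
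\end{itemize}

Section~\ref{sec:lit} reviews earlier work and Section~\ref{sec:alg} recalls the method. The results are proved in Section~\ref{sec:theory}. Section~\ref{sec:prac} verifies the assumptions for uniform sampling and describes the safeguard. Section~\ref{sec:ex} contains the lower bounds and counterexamples, and Section~\ref{sec:final} concludes.

\section{Related Literature}\label{sec:lit}

Rules for increasing the sample size fall roughly into three groups. In the first, growth is built into the rule. \citet{FS} use a geometric schedule. The trust-region methods of \citet{BKM} and \citet{BKMR} use inexact restoration, which treats an incomplete sample as an infeasibility to be reduced. The latter preprint bounds the number of iterations until function values are computed at full precision.

In the second group, the sample is chosen to meet an accuracy requirement on the gradient. Examples are the variance tests of \citet{BCNW} and \citet{BBN}, and the deterministic rule of \citet{GG}, who obtain an $\eps$-stationary point in $O(\eps^{-2})$ iterations.

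In the third group, the sample grows in response to a failed progress test. ASTR belongs here, as does the method of \citet{KKMY}, which checks each step on an additional sample and converges almost surely whether or not the full sample is reached. For ASTR we know of no result on $\nu_0$ beyond that of \citet{MS}.

Treating the radius as a stochastic process is an established technique \citep{BSV,BCMS,JSX}, and we use it too. In those analyses the model is accurate with sufficiently high probability, and a bad iteration shrinks the radius by a fixed factor. The logarithm of the radius can then be compared with a random walk. In ASTR no accuracy is required of a sample, and a single sample can shrink the radius by an arbitrary factor. Progress then depends on long runs of good samples, which is the source of the threshold $p\gamma=1$.

The number of component gradients needed to find an $\eps$-stationary point is a different question. Its optimal order is $n+\sqrt n\,\eps^{-2}$ \citep{FLLZ,PTJ}, and we make no claim about it.

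\section{The ASTR-Algorithm}\label{sec:alg}

The problem is
\[
\min_{x\in\R^d}F(x):=\frac1n\sum_{i=1}^nf_i(x),\qquad n\ge2,\quad f_i\in C^1(\R^d).
\]
For a nonempty sample $S\subseteq\{1,\dots,n\}$ let $F_S:=|S|^{-1}\sum_{i\in S}f_i$. Norms are Euclidean or spectral. The parameters are $\theta>0$, $\widehat R\in\mathbb N$, $\eta_1,\eta_2\in(0,1)$, $0<\gamma_1<1<\gamma$ and $\eps\ge0$. \citet{MS} write $\gamma_2$ for $\gamma$ and require $\eps>0$.

\subsection{Outer Iterations}

Outer iteration $\nu$ starts with a point $x^\nu$, a sample size $s^\nu$ and a radius $\delta^\nu>0$. It runs $R^\nu\in\{1,\dots,\widehat R\}$ inner iterations from $x^\nu$. These return a candidate $\widehat x^\nu$, a predicted decrease $b^\nu$ and the radius $\delta^{\nu+1}$.

If $s^\nu=n$, the candidate is accepted and $s^{\nu+1}=n$. Otherwise let $a^\nu:=F(x^\nu)-F(\widehat x^\nu)$. Then $x^{\nu+1}=\widehat x^\nu$ if $a^\nu\ge0$, and $x^{\nu+1}=x^\nu$ if not. We call such an iteration \emph{successful} if $b^\nu>0$ and $a^\nu\ge\theta b^\nu$, and \emph{unsuccessful} otherwise. After a successful iteration any $s^{\nu+1}\in\{1,\dots,s^\nu\}$ is chosen, and after an unsuccessful one any $s^{\nu+1}\in\{s^\nu+1,\dots,n\}$. We study
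\[
\nu_0:=\inf\{\nu: s^\nu=n\}.
\]
Some results assume a bound $M$ on the number of increases of the sample size. If the size is never decreased, one can take $M=n-1$. For the doubling rule implemented by \citet{MS}, $M=\lceil\log_2(n/s^0)\rceil$.

\subsection{Inner Iterations}

We number the inner iterations $t=0,1,\dots$ consecutively through the whole run. Let $T$ be the number of those with sample size below $n$, so that $\nu_0\le T\le\widehat R\nu_0$.

Iteration $t$ has a point $y_t$ and a radius $\delta_t$. It selects a sample $S_t$ of the current size and computes $g_t:=\nabla F_{S_t}(y_t)$. If $\|g_t\|<\eps$ or $g_t=0$, the iteration is \emph{null}: $d_t=0$ and $\delta_{t+1}=\delta_t$. Otherwise $d_t$ and $\delta_{t+1}$ are computed as in the next subsection. The next inner point, or the candidate, is $y_t+d_t$. The prediction $b^\nu$ is the average of the numbers
\[
b_t:=F_{S_t}(y_t)-F_{S_t}(y_t+d_t)
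\]
over outer iteration $\nu$. The radius is passed on even if the candidate is discarded.

\subsection{Trust-Region Step}

Let $m_t(d):=F_{S_t}(y_t)+\langle g_t,d\rangle+\frac12d^\top A_td$ with a symmetric matrix $A_t$. Starting with $\Delta=\delta_t$, compute an approximate minimizer $d$ of $m_t$ subject to $\|d\|\le\Delta$, and the ratio
\[
\rho:=\frac{F_{S_t}(y_t)-F_{S_t}(y_t+d)}{m_t(0)-m_t(d)}.
\]
If $\rho<\eta_1$, the trial is rejected and repeated with $\Delta=\gamma_1\|d\|$.\footnote{In the pseudocode of \citet{MS} the sign of the numerator and the exit condition are reversed. We follow their text and proofs.} Let $d_t$ and $\Delta_t$ be the accepted step and its radius. Then $\delta_{t+1}=\gamma\Delta_t$ if $\rho\ge\eta_2$ and $\|d_t\|=\Delta_t$, and $\delta_{t+1}=\Delta_t$ otherwise.

\section{Theoretical Analysis}\label{sec:theory}

We first weaken the hypotheses under which $\nu_0$ is finite, then bound $\nu_0$, and finally remove the threshold.

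\subsection{Assumptions}

The first four assumptions are those of \citet{MS}, except that second derivatives are not required.

\begin{assumption}\label{a1}
$F$ is bounded below. We write $D:=F(x^0)-\inf F$.
\end{assumption}

\begin{assumption}\label{a2}
Every $\nabla f_i$ is Lipschitz continuous with constant $L>0$.
\end{assumption}

\begin{assumption}\label{a3}
$\|A_t\|\le\kappa_3$ for all $t$.
\end{assumption}

\begin{assumption}\label{a4}
There is $\kappa_4\in(0,1)$ such that every trial step satisfies
\[
m_t(0)-m_t(d)\ge\kappa_4\|g_t\|\min\Big(\frac{\|g_t\|}{1+\|A_t\|},\Delta\Big).
\]
\end{assumption}

For random samples, let $\cF_t$ be the history of the run just before $S_t$ is drawn. It determines $y_t$, $\delta_t$, the current outer iterate and the event $\{t<T\}$.

\begin{assumption}\label{a5}
There are $\sigma>0$ and $p\in(0,1)$ with $\Prob(\|g_t\|\ge\sigma\mid\cF_t)\ge p$ on $\{t<T\}$.
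\end{assumption}

This does not ask $g_t$ to approximate $\nabla F$. For uniform sampling it holds whenever $\inf_x\max_i\|\nabla f_i(x)\|>0$, see Theorem~\ref{th:unif}. For $t<T$ let $I_t$ be the indicator of $\{\|g_t\|\ge\sigma\}$. For $t\ge T$ let $I_t$ be an independent coin with mean $p$, which we include in $\cF_{t+1}$. Then
\begin{equation}\label{eq:run}
\E[I_tI_{t+1}\cdots I_{t+j-1}\mid\cF_t]\ge p^j\qquad\text{for all }t\ge0,\ j\ge1.
\end{equation}

\begin{assumption}\label{a6}
A trial step with $\Delta\le\|g_t\|/(1+\|A_t\|)$ satisfies $\|d\|=\Delta$.
\end{assumption}

For such radii $m_t$ has no critical point in the trust region and decreases along $-g_t$ up to the boundary. Hence A\ref{a6} holds for the exact solution, the Cauchy point and the truncated conjugate gradient method.

Let $\Omega:=\{x:F(x)\le F(x^0)\}$, which contains all outer iterates, and define
\[
\mu(x):=\min_{S\neq\emptyset}\|\nabla F_S(x)\|,\qquad V:=\{F(x):x\in\Omega,\ \mu(x)=0\}.
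\]
Under A\ref{a2} the function $\mu$ is $L$-Lipschitz.

\begin{assumption}\label{a7}
$\Omega$ is compact, the $f_i$ are twice continuously differentiable, and for every $S$ the Hessian of $F_S$ is nonsingular at each critical point of $F_S$ in $\Omega$.
\end{assumption}

Under A\ref{a7} each $F_S$ has finitely many critical points in $\Omega$, so $V$ is finite and contains $\min F$. Near such a point $z$, $\|\nabla F_S(x)\|$ is at least a positive multiple of $\|x-z\|$. On the rest of $\Omega$ it is bounded away from zero. Since $F$ is Lipschitz on bounded sets, there is $\Lambda>0$ with
\begin{equation}\label{eq:eb}
\dist(F(x),V)\le\Lambda\,\mu(x)\qquad\text{for all }x\in\Omega.
\end{equation}

\subsection{Theoretical Results}

The first theorem collects standard trust-region estimates, compare \citet[Section~6.4]{CGT}. It is proved in the appendix.

\begin{theorem}\label{th:basic}
Suppose A\ref{a2}--A\ref{a4} hold, and let $c:=\gamma_1\kappa_4(1-\max(\eta_1,\eta_2))/(1+L+\kappa_3)$. Every non-null iteration ends after finitely many trials, and
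\begin{itemize}
\item[(a)] $\delta_{t+1}\ge\Delta_t\ge\min(\delta_t,c\|g_t\|)$;
\item[(b)] $b_t\ge\eta_1\kappa_4\|g_t\|\min(\delta_t,c\|g_t\|)$;
\item[(c)] if A\ref{a6} holds and $\delta_t\le c\|g_t\|$, then $\delta_{t+1}=\gamma\delta_t$.
\end{itemize}
\end{theorem}

We also use two observations that underlie the proof of \citet{MS}. Let $\cG$ be the set of inner iterations that belong to successful outer iterations, and let $\phi_t$ be the value of $F$ at the outer iterate that is current at time $t$. Under A\ref{a1}, $\phi_t$ decreases to a finite limit $\phi_\infty$, and the definition of success gives
\begin{equation}\label{eq:budget}
\sum_{u\in\cG,\ u\ge t}b_u\le\frac{\widehat R}{\theta}(\phi_t-\phi_\infty)\le\frac{\widehat RD}{\theta}.
\end{equation}
Furthermore, among any $n$ consecutive outer iterations before $\nu_0$ one is successful. Thus
\begin{equation}\label{eq:window}
\text{any $n\widehat R$ consecutive inner iterations before $T$ include an element of $\cG$.}
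\end{equation}
For $\eps>0$, Theorem~\ref{th:basic} gives $\delta_t\ge\min(\delta^0,c\eps)$, so every non-null $b_t$ is at least of order $\eps^2$. This yields the bound $\nu_0=O(\eps^{-2})$.

Without A\ref{a2} there is no such lower bound on the radius. We replace it by the classical device of summable radii \citep[cf.][]{Powell}.

\begin{theorem}\label{th:C1}
Suppose A\ref{a1} and A\ref{a4} hold and $\eps>0$. Suppose also that either A\ref{a3} holds, or the outer iterates are bounded and $\sup\{\|A_t\|:y_t\in K\}<\infty$ for every compact set $K$. Then $\nu_0<\infty$ for every choice of the samples.
\end{theorem}

\begin{proof}
Let $K$ be compact, let $\kappa$ bound $\|A_t\|$ for $y_t\in K$, and let $\omega$ be a common modulus of continuity of the $\nabla f_i$ on the closed unit neighborhood of $K$. Consider a trial at $y_t\in K$ with $\|d\|\le\min(1,\eps/(1+\kappa))$. Its model decrease is at least $\kappa_4\eps\|d\|$ and differs from the actual decrease by at most $(\omega(\|d\|)+\kappa\|d\|)\|d\|$. Hence there is $r_K>0$ such that all trials at points of $K$ with $\|d\|\le r_K$ are accepted. In particular, each trial loop is finite.

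Assume $\nu_0=\infty$. Every successful outer iteration has a first non-null inner iteration. Let $\mathcal T$ be the set of these. For $t\in\mathcal T$ the point $y_t$ is an outer iterate, so under either hypothesis $\|A_t\|$ is bounded on $\mathcal T$, say by $\kappa'$. Then
\[
b_t\ge\eta_1\kappa_4\eps\min\Big(\frac{\eps}{1+\kappa'},\Delta_t\Big)\qquad(t\in\mathcal T),
\]
and \eqref{eq:budget} gives $\sum_{t\in\mathcal T}\Delta_t<\infty$. The set $\mathcal T$ is infinite, its consecutive elements differ by at most $(n+1)\widehat R$, and $\delta_u\le\gamma^{u-t}\Delta_t$ for $u>t\in\mathcal T$. Therefore $\sum_u\delta_u<\infty$. All $y_u$ then lie in a compact ball $K$ around $x^0$. A rejection leaves a radius above $\gamma_1r_K$, so $\delta_u\ge\min(\delta^0,\gamma_1r_K)$ for all $u$. This contradicts summability.
\end{proof}

The second alternative covers sampled Hessians of arbitrary $C^2$ functions when $\Omega$ is bounded.

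We turn to rates. For $0<\eps\le\sigma$ put
\[
c_0:=\min\Big(c,\frac{\delta^0}{\sigma}\Big),\qquad H:=\Big\lceil\log_\gamma\frac\sigma\eps\Big\rceil,\qquad B:=\frac{D}{\theta\eta_1\kappa_4c_0\sigma^2}.
\]
By Theorem~\ref{th:basic}(a),
\begin{equation}\label{eq:floor}
\delta_t\ge c_0\eps\ge c_0\sigma\gamma^{-H}\qquad\text{for all }t.
\end{equation}

\begin{theorem}\label{th:rate}
Suppose A\ref{a1}--A\ref{a6} hold and $0<\eps\le\sigma$. For every rule for the sample size, $\E\nu_0\le\E T=O(\Phi(\eps))$ as $\eps\to0$, where
\[
\Phi(\eps):=\begin{cases}
\eps^{-1}&\text{if }p\gamma<1,\\
(\eps\log(1/\eps))^{-1}&\text{if }p\gamma=1,\\
\eps^{-\log(1/p)/\log\gamma}&\text{if }p\gamma>1.
\end{cases}
\]
The constant depends only on $n,\widehat R,B,\sigma,p$ and $\gamma$. If the sample size is increased at most $M$ times, then also
\begin{equation}\label{eq:explicit}
\E T\le\big(\widehat R(B+M)+H\big)\,p^{-H-1}.
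\end{equation}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:C1}, $T$ is finite. If $u<T$ and $I_u=1$, then iteration $u$ is non-null, and Theorem~\ref{th:basic}(a),(c) give $\delta_{u+1}\ge\min(\gamma\delta_u,c_0\sigma)$. Together with \eqref{eq:floor} and Theorem~\ref{th:basic}(b), this shows for $t<T$ and $0\le j\le\min(H,t)$ that
\[
I_{t-j}\cdots I_t=1\quad\Longrightarrow\quad b_t\ge\eta_1\kappa_4c_0\sigma^2\gamma^{j-H}.
\]
Let $w_0:=\gamma^{-H}$ and $w_j:=\gamma^{j-H}-\gamma^{j-1-H}$ for $1\le j\le H$, so that $w_0+\dots+w_j=\gamma^{j-H}$. Define
\[
Y_t:=\sum_{j=0}^{\min(H,t)}w_jI_{t-j}\cdots I_t\in[0,1],\qquad\psi:=\sum_{j=0}^Hw_jp^j .
\]
Then $b_t\ge\eta_1\kappa_4c_0\sigma^2Y_t$ for $t<T$, and \eqref{eq:budget} yields $\sum_{t\in\cG}Y_t\le\widehat RB$.

For an integer $W\ge1$ consider
\[
Z:=\sum_{u<T}\sum_{j=0}^Hw_j\,I_u\cdots I_{u+j+W-1}.
\]
Since $\{u<T\}\in\cF_u$, inequality \eqref{eq:run} gives $\E Z\ge p^W\psi\,\E T$. Write $Z=Z'+Z''$, where $Z'$ consists of the terms whose last index $u+j+W-1$ is below $T$.

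Take $W=n\widehat R$. For a nonzero term $(u,j)$ of $Z'$, \eqref{eq:window} provides $t\in\cG$ with $u+j\le t\le u+j+W-1$. Then $I_{t-j}\cdots I_t=1$, so the same weight $w_j$ occurs in $Y_t$. Each pair $(t,j)$ arises from at most $W$ values of $u$. Hence $Z'\le W\widehat RB$. In $Z''$ each last index $e\ge T$ occurs at most once for each $j$. Hence $Z''\le\sum_{e\ge T}I_T\cdots I_e$ and $\E Z''\le p/(1-p)$. It follows that
\[
\E T\le\frac{W\widehat RB+p/(1-p)}{p^W\psi}.
\]
Moreover, $\psi\ge(1-1/\gamma)\gamma^{-H}\sum_{j=0}^H(p\gamma)^j$, and in each of the three cases
\begin{equation}\label{eq:order}
\gamma^{-H}\sum_{j=0}^H(p\gamma)^j=\Theta(1/\Phi(\eps)).
\end{equation}
This proves the first assertion.

For the second, take $W=1$. At most $\widehat RM$ iterations before $T$ lie outside $\cG$, so $Z'=\sum_{t<T}Y_t\le\widehat R(B+M)$. For each $j$ at most $j$ terms belong to $Z''$, so $Z''\le H$. Since $\psi\ge p^H$, we obtain \eqref{eq:explicit}.
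\end{proof}

The last proof allows the radius to collapse anywhere. In fact it can collapse only near a critical point of a sampled function. Under A\ref{a7} this confines slow progress to neighborhoods of finitely many objective values.

\begin{theorem}\label{th:log}
Suppose A\ref{a1}--A\ref{a7} hold and the sample size is increased at most $M$ times. Then there is a constant $C$ such that
\[
\E\nu_0\le C\big(1+\log(\sigma/\eps)\big)\qquad\text{for all }0<\eps\le\sigma .
\]
The same constant serves for all starting points in $\Omega$.
\end{theorem}

\begin{proof}
Divide the inner iterations before $T$ into at most $M$ stretches, each ending with an unsuccessful outer iteration. Within a stretch no candidate is discarded, so $y_{t+1}=y_t+d_t$. Let $K:=1/c_0+L+L/(\gamma-1)$, and call $t$ \emph{settled} if $\mu(y_t)\le K\delta_t$.

Let $t$ and $t+1$ lie in the same stretch. If $\delta_{t+1}\ne\gamma\delta_t$, then $c_0\|g_t\|\le\delta_{t+1}$. This follows from \eqref{eq:floor} for a null iteration and from Theorem~\ref{th:basic}(a),(c) otherwise. As $\|d_t\|\le\delta_{t+1}$, we get
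\[
\mu(y_{t+1})\le\|g_t\|+L\|d_t\|\le K\delta_{t+1},
\]
so $t+1$ is settled. If $\delta_{t+1}=\gamma\delta_t$ and $t$ is settled, then $\mu(y_{t+1})\le(K+L)\delta_t\le K\delta_{t+1}$, and again $t+1$ is settled. Thus an iteration can be unsettled only if all earlier iterations of its stretch multiplied the radius by $\gamma$. By \eqref{eq:floor}, all but the first $H$ iterations of a stretch therefore satisfy $\delta_t\ge\min(c_0\sigma,\mu(y_t)/K)$.

Put $h(z):=\eps+\dist(z,V)$. We combine the last inequality with \eqref{eq:eb}, \eqref{eq:floor} and $\dist(F(x^\nu),V)\le D$. This gives a constant $c_1>0$, independent of $\eps$, such that
\[
\min(\delta^\nu,c\sigma)\ge c_1h(F(x^\nu))
\]
for all $\nu<\nu_0$, with at most $MH$ exceptions.

Let $N$ count the outer iterations $\nu<\nu_0$ whose first sampled gradient has norm at least $\sigma$. By A\ref{a5}, $\E N\ge p\,\E\nu_0$. If such an iteration is successful and not exceptional, Theorem~\ref{th:basic}(b) gives
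\[
F(x^\nu)-F(x^{\nu+1})\ge c_2h(F(x^\nu)),\qquad c_2:=\min\big(1,\theta\eta_1\kappa_4\sigma c_1/\widehat R\big).
\]
The function $h$ is $1$-Lipschitz, so it is at most $2h(F(x^\nu))$ on the interval of length $c_2h(F(x^\nu))$ below $F(x^\nu)$. Hence the integral of $1/h$ over $[F(x^{\nu+1}),F(x^\nu)]$ is at least $c_2/2$. Its integral over $[\min F,F(x^0)]$ is at most $2|V|\log(1+D/\eps)$. Consequently
\[
N\le M+MH+\frac{4|V|}{c_2}\log\Big(1+\frac D\eps\Big)
\]
on every run. The argument applies with the same constants to any run that starts in $\Omega$.
\end{proof}

For $\eps=0$ the bound \eqref{eq:floor} is lost. The next theorem describes how a run would have to behave in order to avoid the full batch.

\begin{theorem}\label{th:creep}
Suppose A\ref{a1}--A\ref{a5} hold and $\eps=0$. Fix $v\in\R$. Almost surely on the event $\{T=\infty,\ \phi_\infty\ge v\}$ we have $\phi_t>v$ for all $t$, $\delta_t\to0$ and $\delta_t/(\phi_t-v)\to0$.
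\end{theorem}

\begin{proof}
Fix $K\in\mathbb N$. If $T=\infty$ and $I_t=\dots=I_{t+N-1}=1$, then the radius stays at least $\min(\delta_t,c\sigma)$ during these iterations. By \eqref{eq:budget}, \eqref{eq:window} and Theorem~\ref{th:basic}(b),
\[
\phi_t-\phi_\infty\ge\frac{\theta\eta_1\kappa_4\sigma}{\widehat R}\Big\lfloor\frac N{n\widehat R}\Big\rfloor\min(\delta_t,c\sigma)\ge K\min(\delta_t,c\sigma)
\]
for a sufficiently large deterministic $N=N(K)$.

Consider the events $E_t:=\{\phi_t-v<K\min(\delta_t,c\sigma)\}\in\cF_t$. Let $t_1$ be the first time at which $E_t$ occurs, and let $t_{i+1}$ be the first such time from $t_i+N$ on. By \eqref{eq:run}, each finite $t_i$ starts a run of $N$ ones with conditional probability at least $p^N$. So, almost surely, if $E_t$ occurs infinitely often then some $t_i$ starts such a run. On $\{T=\infty\}$ this forces $\phi_\infty<v$.

On the event in the theorem we therefore have, almost surely and for every $K$, that $\phi_t-v\ge K\min(\delta_t,c\sigma)>0$ for all large $t$. Since $\phi_t$ is nonincreasing, all three claims follow.
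\end{proof}

\begin{theorem}\label{th:zero}
Suppose A\ref{a1}--A\ref{a5} hold and $\eps=0$. Assume that
\begin{itemize}
\item[(i)] A\ref{a7} holds, or
\item[(ii)] A\ref{a6} holds, $\Omega$ is compact, $V$ is at most countable and $p\gamma>1$.
\end{itemize}
Then, for every rule for the sample size, almost surely $\nu_0<\infty$ and $\nabla F(x^\nu)\to0$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:creep} with $v=\inf F$ shows that $\delta_t\to0$ almost surely on $\{T=\infty\}$. Then $\delta_{t+1}<\delta_t$ for infinitely many $t$, and $c\|g_t\|<\delta_t$ for these $t$ by Theorem~\ref{th:basic}(a). If $t$ belongs to outer iteration $\nu$, then $\delta_t\le\gamma^{\widehat R}\delta^\nu$ and $\|y_t-x^\nu\|\le\widehat R\gamma^{\widehat R}\delta^\nu$. Hence
\begin{equation}\label{eq:near}
\mu(x^\nu)\le(1/c+L\widehat R)\gamma^{\widehat R}\,\delta^\nu\qquad\text{for infinitely many }\nu.
\end{equation}
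As $\Omega$ is compact, the outer iterates accumulate at a zero of $\mu$, and so $\phi_\infty\in V$. In both cases $V$ is at most countable. It thus suffices to show for each fixed $v\in V$ that $E:=\{T=\infty,\ \phi_\infty=v\}$ has probability zero.

In case (i) the set $V$ is finite, so on $E$ we have $F(x^\nu)-v=\dist(F(x^\nu),V)$ for large $\nu$. By \eqref{eq:eb} and \eqref{eq:near}, $F(x^\nu)-v$ is at most a fixed multiple of $\delta^\nu$ infinitely often. By Theorem~\ref{th:creep} this has probability zero.

In case (ii) let $z_t:=\delta_t/(\phi_t-v)$ if $\phi_t>v$, and $z_t:=\infty$ otherwise. Choose $\zeta>0$ with $\zeta(\phi_0-v)\le c\sigma$ and put $X_t:=\min(z_t,\gamma\zeta)$. For a fixed $t_0$, let $\tau$ be the first $t\ge t_0$ with $t\ge T$ or $z_t>\zeta$. If $t_0\le t<\tau$, then $X_t=z_t$ and $\delta_t\le c\sigma$. If moreover $I_t=1$, then $\delta_{t+1}=\gamma\delta_t$ by Theorem~\ref{th:basic}(c), and hence $X_{t+1}\ge\gamma X_t$. Thus
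\[
\E[X_{t+1}-X_t\mid\cF_t]\ge(p\gamma-1)z_t\qquad\text{on }\{t_0\le t<\tau\}.
\]
Summing over $t$ and using $0\le X_t\le\gamma\zeta$, we obtain
\[
\E\sum_{t_0\le t<\tau}z_t\le\frac{\gamma\zeta}{p\gamma-1}.
\]
By Theorem~\ref{th:creep}, almost surely on $E$ all $z_t$ are finite and $\tau=\infty$ for some $t_0$. So $\sum_tz_t<\infty$ almost surely on $E$. Let $G$ be a Lipschitz constant of $F$ on $\Omega$, and let $e_\nu$ be the sum of $z_t$ over outer iteration $\nu$. Since $\|x^{\nu+1}-x^\nu\|\le e_\nu(F(x^\nu)-v)$, we have
\[
F(x^{\nu+1})-v\ge(1-Ge_\nu)(F(x^\nu)-v).
\]
All the numbers $F(x^\nu)-v$ are positive and $\sum_\nu e_\nu<\infty$, so their limit is positive. This contradicts $\phi_\infty=v$. Hence $T<\infty$ almost surely in both cases.

The rest is the classical argument \citep[cf.][Theorem~6.4.6]{CGT}. For $t\ge T$ we have $g_t=\nabla F(y_t)$, and $\sum_{t\ge T}b_t\le D$. Theorem~\ref{th:basic}(a),(b) then exclude $\liminf\|g_t\|>0$. Fix $e>0$. If $t\ge T$ and $\|g_t\|\ge e$, then $b_t\ge\eta_1\kappa_4e\min(e/(1+\kappa_3),\|d_t\|)$, so these steps have finite total length. Each passage from $\|g_t\|\ge2e$ to $\|g_t\|<e$ uses at least $e/L$ of that length. There are only finitely many such passages, and so $g_t\to0$.
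\end{proof}

A finite run meets only finitely many nonzero sampled gradients. Suppose that the threshold enters the method only through the test for null iterations. Theorem~\ref{th:zero} then also shows that, for almost every sequence of random draws, $\nu_0$ is the same for all sufficiently small $\eps$.

\section{Practical Considerations}\label{sec:prac}

We now check the additional assumptions for the sampling used in practice, and show how to do without them.

\subsection{Random Sampling}

\begin{theorem}\label{th:unif}
Let each sample be drawn uniformly among the subsets of the current size $s<n$.
\begin{itemize}
\item[(a)] If $\max_i\|\nabla f_i(x)\|\ge G$, then $\Prob(\|\nabla F_S(x)\|\ge G/(2n))\ge1/n$. In particular, A\ref{a5} holds if $\inf_x\max_i\|\nabla f_i(x)\|>0$.
\item[(b)] Let the $f_i$ be $C^2$ with $\langle\nabla f_i(x),x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. For Lebesgue-almost all $(\xi_1,\dots,\xi_n)\in\R^{nd}$, the functions $f_i+\langle\xi_i,\cdot\rangle$ satisfy A\ref{a1}, A\ref{a7}, and A\ref{a5} with $p=1-1/n$.
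\end{itemize}
\end{theorem}

\begin{proof}
(a) Assume $\|\nabla f_1(x)\|\ge G$. Draw distinct $i_1,\dots,i_s$ uniformly from $\{2,\dots,n\}$ and let $U:=\{1,i_1,\dots,i_s\}$. For $j\in U$ put $w_j:=s\nabla F_{U\setminus\{j\}}(x)$. Then
\[
\nabla f_1(x)=\frac1s\sum_{l=1}^sw_{i_l}-\Big(1-\frac1s\Big)w_1,
\]
so some $w_j$ has norm at least $G/2$. Let $P_0$ and $P_1$ be the probabilities of $\|\nabla F_S(x)\|\ge G/(2s)$ given $1\notin S$ and given $1\in S$. The union bound gives $1\le P_0+sP_1$. The unconditional probability is $((n-s)P_0+sP_1)/n\ge1/n$.

(b) The growth condition survives the perturbation. It makes $F$ and every $\|\nabla F_S\|$ tend to infinity with $\|x\|$. Let $\xi_S$ be the mean of the $\xi_i$ over $S$. By Sard's theorem, for almost all $\xi$ the vector $-\xi_S$ is a regular value of $\nabla F_S$ for every $S$. This gives A\ref{a1} and A\ref{a7}.

For distinct samples $S,S'$ of equal size, the linear map $\xi\mapsto(\xi_S,\xi_{S'})$ is onto $\R^{2d}$, while the image of the $C^1$ map $x\mapsto-(\nabla F_S(x),\nabla F_{S'}(x))$ is a null set. So, for almost all $\xi$, no two such perturbed sampled functions share a critical point. By continuity and the growth condition there is $\sigma>0$ such that, at every $x$, at most one sample of each size has gradient norm below $\sigma$. There are $\binom ns\ge n$ samples of size $s$.
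\end{proof}

The regularized logistic regression problems tested by \citet{MS} need no perturbation. Their components are strongly convex, so A\ref{a7} holds. The minimizer of a component is a nonzero multiple of its feature vector, so A\ref{a5} holds as soon as two feature vectors are linearly independent.

The constant in Theorem~\ref{th:log} involves $|V|$ and can be exponential in $n$, as can the first constant in Theorem~\ref{th:rate}. For a given precision, \eqref{eq:explicit} is more informative. If $\gamma=2$, $p=0.99$ and $\sigma/\eps\le2^{53}$, it gives $\E T\le2\widehat R(B+M)+106$.

\subsection{A Safeguard for the Radius}

The dependence on $\eps$ arises because one sample hands its radius to the next. A remedy is to start every trial loop with $\Delta=\max(\delta_t,\delta_{\min})$ for a fixed $\delta_{\min}>0$. This device is known from deterministic methods \citep{FMS}. The resulting alternative resembles that of \citet{KKMY}.

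\begin{theorem}\label{th:safe}
Suppose A\ref{a1}--A\ref{a4} hold, the safeguard is used, and the sample size is increased at most $M$ times. For $\sigma>0$ put
\[
N_\sigma:=M+\frac{\widehat RD}{\theta\eta_1\kappa_4\sigma\min(\delta_{\min},c\sigma)}.
\]
Under A\ref{a5}, $\E\nu_0\le N_\sigma/p$ for all $\eps\in[0,\sigma]$. Without A\ref{a5}, for uniform sampling and $\eps=0$, almost surely $\nu_0<\infty$ or $\max_i\|\nabla f_i(x^\nu)\|\to0$. In either of these two cases $\nabla F(x^\nu)\to0$.
\end{theorem}

\begin{proof}
Theorem~\ref{th:basic}(a),(b) now hold with $\max(\delta_t,\delta_{\min})$ in place of $\delta_t$. By \eqref{eq:budget}, at most $N_\sigma$ outer iterations before $\nu_0$ begin with a sampled gradient of norm at least $\sigma$. Taking expectations gives the first claim. By Theorem~\ref{th:unif}(a), the expected number of $\nu<\nu_0$ with $\max_i\|\nabla f_i(x^\nu)\|\ge G$ is likewise at most $nN_{G/(2n)}$. Taking $G=1,\frac12,\frac13,\dots$ gives the alternative. If $\nu_0<\infty$, the last paragraph of the proof of Theorem~\ref{th:zero} applies.
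\end{proof}

\section{Examples}\label{sec:ex}

The following examples show that the results for the unchanged method are sharp. Throughout, $s^0=1$, sampling is uniform, and the first unsuccessful iteration sets the sample size to $n$. For $n=2$ this is the doubling rule. Subproblems are solved exactly, so A\ref{a4} and A\ref{a6} hold, and $R^\nu=R$ is constant.

We fix a convex function $q\in C^2(\R)$ with bounded second derivative, $q=0$ on $[0,\infty)$, $q'<0$ on $(-\infty,0)$ and $q(x)/|x|\to\infty$ as $x\to-\infty$. In dimension one with $A_t=-1$, a trial step is $-\Delta\operatorname{sign}g_t$ and has model decrease $|g_t|\Delta+\Delta^2/2$. A convex sampled function decreases by at most $|g_t|\Delta$, so in that case
\begin{equation}\label{eq:reset}
\Delta_t\le2|g_t|/\eta_1 .
\end{equation}

\subsection{Polynomial Orders}

Without A\ref{a5} the order $\eps^{-2}$ is attained. Let $\eps\le1$, $f_i(x)=\eps x+q(x)$ for all $i$, $x^0=1/\eps$, $A_t=-1$ and $R\ge\theta$. Then $L$ and $D$ are bounded independently of $\eps$. While the iterates are nonnegative, $a^\nu=Rb^\nu>0$ and every step has length at most $2\eps/\eta_1$. Hence $\nu_0\ge\lfloor\eta_1/(2R\eps^2)\rfloor$.

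Next we show that the order $\Phi(\eps)$ is attained for every $\gamma>1$ and every rational $p=k/n\in(0,1)$. Let
\[
f_i(x)=x\quad(i\le k),\qquad f_i(x)=\eps x+q(x)\quad(i>k),
\]
with $x^0=1$, $A_t=-1$ and $R\ge\theta/p$. Then A\ref{a1}--A\ref{a6} hold with $\sigma=1$ and constants independent of $\eps\le1$. On $[0,\infty)$ the sampled slopes lie in $[\eps,1]$ and $F'\ge p$. So all steps go to the left, and $a^\nu\ge pRb^\nu\ge\theta b^\nu>0$, until a negative point is produced.

Condition on the first index being larger than $k$, which has probability $1-p$. Let $\ell_t$ be the number of consecutive indices at most $k$ drawn immediately before iteration $t$. Then $\Prob(\ell_t=j)\le p^j$. By \eqref{eq:reset}, as long as no negative point has been produced, step $t$ has length at most $C\eps\gamma^{\ell_t}$ with $C=2\gamma/\eta_1$. By Markov's inequality and \eqref{eq:order}, a negative point appears within $N$ steps with probability at most
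\[
\sum_{t<N}\E\min(1,C\eps\gamma^{\ell_t})\le N\Big(C\eps\sum_{j=0}^H(p\gamma)^j+\frac{p^H}{1-p}\Big)=O\big(N/\Phi(\eps)\big).
\]
Thus $\nu_0$ is at least a fixed positive multiple of $\Phi(\eps)$ with probability at least $(1-p)/2$.

\subsection{The Logarithmic Order}

Let $f_1(x)=\cos x$, $f_2(x)=(x+2)^2$, $A_t=-2/\eta_1$ and $R\ge2\theta$. Then A\ref{a1}--A\ref{a7} hold with $p=1/2$ on every level set. Start at $x^0=-2\eps$, with $\eps$ small. With probability $1/2$ the first sample is $\{1\}$. Acceptance then requires $\Delta^2\le2\eps\Delta+\Delta^2/2$, so $\Delta_0\le4\eps$.

On $[-1,-2\eps]$ both derivatives are at least $\eps$. There all steps go to the left and decrease both functions, so $a^\nu\ge Rb^\nu/2\ge\theta b^\nu>0$. Since $\delta_t\le4\eps\gamma^t$ for $t\ge1$, leaving this interval takes at least $\log_\gamma(1/\eps)-O(1)$ steps. The order in Theorem~\ref{th:log}, which is uniform in the starting point, is therefore attained.

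\subsection{Failure Without a Threshold}\label{sec:exzero}

Let $\eps=0$. The first example shows that Theorem~\ref{th:zero}(ii) is false for $p\gamma<1$, even if $V$ is finite. Let $p=k/n<1/\gamma$ and $f_i(x)=x$ for $i\le k$. For $i>k$ let $f_i'(x)=x|x|$ on $[-1,1]$ and $f_i'(x)=2x-\operatorname{sign}x$ elsewhere. All components are convex and $C^2$, $F$ is coercive, and each $F_S$ has at most one critical point. Take $A_t=-1$, $R\ge\theta/p$, $x^0=y_0\in(0,1)$ and $\delta^0=cy_0^2$.

While the iterates are positive, they decrease and every outer iteration is successful, as before. Since $g_t\ge y_t^2$, Theorem~\ref{th:basic}(a) gives $\Delta_t\ge cy_t^2$ by induction. Hence $y_t\le(1/y_0+ct)^{-1}$.

Choose $\beta>1$ and $\zeta\in(0,1)$ with $p(\gamma/(1-\zeta))^\beta\le1$. Let $z_t:=\delta_t/y_t$, and let $\tau$ be the first time with $z_t>\zeta$. For $t<\tau$ we have $y_{t+1}\ge(1-\zeta)y_t>0$. An index at most $k$ gives $z_{t+1}\le\gamma z_t/(1-\zeta)$. By \eqref{eq:reset}, any other index gives $z_{t+1}\le C'y_t$ with $C'=2\gamma/(\eta_1(1-\zeta))$. Thus $\E[z_{t+1}^\beta\mid\cF_t]\le z_t^\beta+(C'y_t)^\beta$ for $t<\tau$, and
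\[
\Prob(\tau<\infty)\le\zeta^{-\beta}\Big((cy_0)^\beta+(C')^\beta\sum_{t\ge0}(1/y_0+ct)^{-\beta}\Big).
\]
The right-hand side tends to zero with $y_0$. On $\{\tau=\infty\}$ the sample size stays one and $x^\nu\to0$, although $F'(0)=p$.

The second example shows that the condition on $V$ cannot be dropped, however large $\gamma$ is. On $\R^2$ let
\[
f_1(u,v)=\tfrac12v^2+q(u-1),\qquad f_2(u,v)=\tfrac12u^2,
\]
with $A_t=0$ and $R\ge2\theta$. The objective is strongly convex, and A\ref{a1}--A\ref{a6} hold with $p=1/2$. Start at $(u_0,v_0)$, where $u_0\ge2$ and $v_0$ lies outside the countable additive group generated by the numbers $\delta^0\gamma_1^i\gamma^j$. While $u\ge1$, each step changes one coordinate and one component, and $v$ never vanishes. So $a^\nu=Rb^\nu/2>0$ and every outer iteration is successful.

A trial for $f_1$ has $\rho=1-\Delta/(2|v|)$. It is accepted exactly if $\Delta\le2(1-\eta_1)|v|$, and it then reduces $|v|$ by at least $\eta_1\Delta$. Consider the run as long as $u\ge1$ and no trial for $f_2$ has been rejected. By induction all radii are at least $\lambda|v|$, where $\lambda:=\min(\delta^0/|v_0|,2\gamma_1(1-\eta_1))$. With $\vartheta:=1-\eta_1\lambda\in(0,1)$, the $j$-th step for $f_1$ thus has length at most $2|v_0|\vartheta^{j-1}$.

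Let $\ell_j$ count the consecutive draws of $f_2$ after the $j$-th draw of $f_1$, and $\ell_0$ those before the first. The initial radii of all steps for $f_2$ sum to at most
\[
\Xi:=\frac1{\gamma-1}\Big(\delta^0\gamma^{\ell_0}+2\gamma|v_0|\sum_{j\ge1}\vartheta^{j-1}\gamma^{\ell_j}\Big).
\]
By the Borel--Cantelli lemma $\ell_j=O(\log j)$ almost surely, so $\Xi<\infty$. Its distribution does not depend on $u_0$. On the event $\{\Xi\le(1-\eta_1)u_0/2\}$, induction shows that $u\ge u_0/2$ forever and that no trial for $f_2$ is rejected. The sample size then stays one and $\|\nabla F(x^\nu)\|\ge u_0/4$ for all $\nu$. The probability of this event tends to one as $u_0\to\infty$.

\section{Final Remarks}\label{sec:final}

We have shown that ASTR reaches the full batch without a Lipschitz condition, and we have found the exact worst-case dependence of the required time on the gradient threshold. For generic coercive problems the threshold can be set to zero, and the gradients then tend to zero almost surely. For other problems, even convex ones, the radius can collapse at a noncritical point. A lower bound on the initial trial radius prevents this.

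Two questions are left open. Theorem~\ref{th:zero}(ii) and the first example of Section~\ref{sec:exzero} do not decide the case $p\gamma=1$. We also do not know whether the logarithmic bound holds for rules that may decrease the sample size arbitrarily often.

\appendix
\section{Proof of Theorem~\ref{th:basic}}

Let $\eta:=\max(\eta_1,\eta_2)$, and consider a trial with $\|d\|\le c\|g_t\|/\gamma_1$. Then $\|d\|\le\|g_t\|/(1+\kappa_3)$ and $\|d\|\le\Delta$. By A\ref{a4}, $d\ne0$ and
\[
m_t(0)-m_t(d)\ge\kappa_4\|g_t\|\,\|d\|.
\]
By A\ref{a2} and A\ref{a3}, $F_{S_t}(y_t+d)-m_t(d)\le\frac12(L+\kappa_3)\|d\|^2$. Therefore
\[
1-\rho\le\frac{(L+\kappa_3)\|d\|}{2\kappa_4\|g_t\|}\le1-\eta,
\]
that is, $\rho\ge\eta$.

A rejected trial thus has $\|d\|>c\|g_t\|/\gamma_1$, and the next radius $\gamma_1\|d\|$ exceeds $c\|g_t\|$. Since each rejection multiplies the radius by at most $\gamma_1$, the loop is finite and (a) holds. Part (b) follows from $\rho\ge\eta_1$, A\ref{a4}, part (a) and $c\le1/(1+\kappa_3)$. If $\delta_t\le c\|g_t\|$, the first trial has $\rho\ge\eta$, and by A\ref{a6} it lies on the boundary. It is accepted and the radius is multiplied by $\gamma$, which is (c). \qed

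\end{document}
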